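\documentclass{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PA}{\mathbb{P}_A}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}

\title{What a single-arm trial can detect against a published maximum likelihood reference curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-arm trial may have to be compared with a historical cohort of which only a maximum likelihood fit and its information matrix are available. The one-sample log-rank test can be corrected for the sampling error of such a fit, provided that the parametric family is right. We determine what can be tested in large samples if the family may be wrong and the historical censoring distribution is unknown. We consider regular families with a concave log-likelihood, bounded follow-up, and tests whose level tolerates reporting errors much smaller than a standard error. Apart from degenerate and boundary cases, an alternative can be detected consistently if and only if the origin lies outside an explicit convex set, and a single test detects all such alternatives. If the family is analytic, like the Weibull, and historical events and censorings have positive densities after the horizon of the trial, no valid test has power above its level for hazard ratios near one. For a correct exponential fit with longer historical follow-up, the detection threshold is the largest root of $\omega=1-e^{-\omega L}$, where $L$ is the reference cumulative hazard at the horizon of the trial. If $L\le1$, no benefit can be detected consistently. For local alternatives at a correct fit we obtain, under a non-degeneracy condition, an information bound that our test attains up to an additive constant in the normal quantile.
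\end{abstract}

\section{Introduction}
In rare diseases and in early drug development, a new treatment is often given to all participants of a trial. Their survival is then compared with a reference curve by the one-sample log-rank test \cite{Breslow}. The scientific question is whether the trial and the historical cohort have the same survival distribution. The curve is only an estimate of the latter, and ignoring this inflates the type I error rate. For non-parametric curves, the problem has been treated in \cite{Danzer22,Feld}.

Danzer and Schmidt \cite{DS} derive the correction for a curve fitted by maximum likelihood. Their simulations favour the two-sample log-rank test whenever the historical records are at hand. The corrected test is therefore most useful when only the fit is available, and this is also the situation in which the fit cannot be checked. The authors assume that the family is right and suggest a sandwich variance \cite{White} in case it is not. However, the limit of a misspecified fit depends on the censoring distribution \cite{Hjort}. Cohorts with quite different survival can thus produce the same curve. The effects of misspecification on one-sample tests have been simulated in \cite{Szurewsky}, where it is also noted that exponential curves are typically used whether or not they fit.

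We ask what \emph{any} test can achieve with the published fit if it has to keep its level without trusting the family. The answer depends on the horizons of the two cohorts. If the historical cohort was followed for longer, a fit from one of the usual smooth families mixes in a period that the trial never sees. Under a mild density condition, a whole interval of hazard ratios then becomes undetectable, and no variance formula can help. We find the set that cannot be detected consistently in closed form for the exponential family, and we find its exact exponential order for polynomial log-hazards. If some score functions only involve the period seen by the trial, testing at the usual rate can be possible. We give the corresponding information bound. All results are asymptotic and refer to the assumptions of Section~\ref{sec:est}.

The closest general theory concerns the fusion of individual data with external summaries \cite{Chatterjee,Hu}. There, the summary estimates a functional that can also be evaluated from the internal distribution. This fails here because the historical censoring is unknown. Bounds for a covariate distribution known only through aggregate data are studied in \cite{Aggregate}. Our test maximises over a confidence set for the nuisance parameter, an idea of \cite{BB}. Our way of passing from weak convergence to bounds on all tests is in the spirit of \cite{Mueller}.

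Sections~\ref{sec:not} and~\ref{sec:est} introduce the setting. The test is constructed in Section~\ref{sec:test}, and Section~\ref{sec:power} describes the attainable power. An example and a discussion follow in Sections~\ref{sec:ex} and~\ref{sec:disc}. The formal statements and their proofs are collected in the Supplementary Material.

\section{Notation}\label{sec:not}
The historical group $A$ and the trial group $B$ are independent samples of sizes $n_A$ and $n_B$. We write $n$ for $n_B$ and let $n\to\infty$ with $n_B/n_A\to\pi\in(0,\infty)$. Each patient has an event time $T$ and an independent censoring time $C$. We observe $X=T\wedge C$ and $\delta=1\{T\le C\}$. Survival, distribution, hazard and cumulative hazard functions are denoted by $S$, $F$, $\lambda$ and $\Lambda$. We put $G(t)=\Pr(C\ge t)$ and $y(t)=\Pr(X\ge t)$.

Follow-up ends at known horizons, so that $C_A\le\tau_A$ and $C_B\le\tau_B$, where $0<\tau_B\le\tau_A<\infty$. The law of $(X,\delta)$ in group $A$ is $P_A$, and $\PA$ is its empirical version. We write $Pf$ for $\int f\,dP$. For group $B$, let $N_B$ and $Y_B$ be the numbers of events and of patients at risk, and let $\hat S$ be the Kaplan--Meier estimator. We test
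\[
H_0\colon\ S_A(t)=S_B(t)\quad\text{for all }t\in[0,\tau_B]
\]
at a level $\alpha<1/2$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. A test is consistent against an alternative if its power tends to one.

\section{Parametric estimation}\label{sec:est}
A family of hazards $\lambda_\theta$, $\theta\in\Theta\subset\mathbb R^q$, has been fitted to group $A$. With $\psi_\theta=\nabla_\theta\log\lambda_\theta$, the log-likelihood and the score are
\[
\ell_\theta(x,\delta)=\delta\log\lambda_\theta(x)-\Lambda_\theta(x),\qquad
\nabla\ell_\theta(x,\delta)=\delta\psi_\theta(x)-\int_0^x\psi_\theta\,d\Lambda_\theta .
\]
The \emph{report} consists of the maximum likelihood estimate $\hat\theta$ and of finitely many means $\hat\gamma=\PA g_{\hat\theta}$. These give the information matrix. They may also give the number of events, the maximised likelihood or a sandwich matrix. Thus $\hat\eta=(\hat\theta,\hat\gamma)\in\mathbb R^k$ solves
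\[
\PA\varphi_\eta=0,\qquad \varphi_\eta=(\nabla\ell_\theta,\ g_\theta-\gamma).
\]
To accommodate scores such as $\log x$, we use the norms
\[
\|f\|_\varepsilon=|f(\tau_A,0)|+|f(\tau_A,1)|+\int_{[0,\tau_A]}|df(t,0)|+\int_{(0,\tau_A]}t^\varepsilon|df(t,1)| .
\]
The following assumptions are made throughout.
\begin{itemize}
\item[(A1)] $\Theta$ is open and convex, $\lambda_\theta>0$ on $(0,\tau_A]$, and $\ell_\theta$ is concave in $\theta$.
\item[(A2)] $\varphi_\eta$ is twice continuously differentiable in $\eta$. For every $\varepsilon>0$, the norms of $\varphi_\eta$ and of these derivatives are locally bounded in $\eta$. The function $\Lambda_\theta$ may be differentiated under the integral sign. Locally in $\theta$, it is at most a constant times a positive power of $t$.
\item[(A3)] The entries of $\nabla^2\ell_\theta$ are linear combinations of those of $g_\theta$.
\end{itemize}
They hold for the \emph{log-linear} families $\lambda_\theta=\exp(\theta^T\psi)$ in common use, which include the exponential, Weibull, Gompertz and piecewise exponential families. They also hold for the log-logistic and log-normal families, parametrised by $(\mu/\sigma,1/\sigma)$.

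We do not assume that $S_A$ belongs to the family. Let $\Theta_K$ be compact sets whose interiors increase to $\Theta$. Let $\mathcal P_K$ be the class of distributions of the two groups with the following properties.
\begin{itemize}
\item On $[0,\tau_B]$, both $S_A$ and $S_B$ are continuous, are at least $1/K$, and satisfy $1-S(t)\le Kt^{1/K}$. Moreover, $G_B(\tau_B)\ge1/K$.
\item The equation $P_A\nabla\ell_\theta=0$ has a root in $\Theta_K$. At this root, the eigenvalues of $-P_A\nabla^2\ell_\theta$ and of the covariance matrix of the score are at least $1/K$.
\end{itemize}
A distribution is \emph{regular} if it belongs to some $\mathcal P_K$. The report then converges to the root $\eta_0$ of $P_A\varphi_\eta=0$.

Published estimates carry rounding and optimisation errors. We therefore allow $\hat\eta$ to be replaced by a possibly randomised function $\tilde\eta$ of it with $\sqrt n|\tilde\eta-\hat\eta|\le\varepsilon_n\to0$. A test $\phi_n$ is a function of $\tilde\eta$ and the trial data. We call it \emph{valid} if, for every $K$ and every $\varepsilon_n\to0$,
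\[
\limsup_{n\to\infty}\ \sup\ \E\phi_n\le\alpha ,
\]
where the supremum runs over all such $\tilde\eta$ and all members of $\mathcal P_K$ that satisfy $H_0$. Power is evaluated at $\tilde\eta=\hat\eta$.

\section{Testing procedures}\label{sec:test}
Under $H_0$, the trial reveals the historical survival function up to $\tau_B$. It reveals neither the historical censoring nor what happened after $\tau_B$. We combine these two unknowns. A \emph{scenario} is a point $s=(x,e)$ of
\[
\big([0,\tau_A]\times\{0\}\big)\cup\big((\tau_B,\tau_A]\times\{1\}\big).
\]
In scenario $s$, a patient is recorded as $(T,1)$ if $T\le x\wedge\tau_B$, and as $s$ otherwise. If $T$ has survival function $S$ and $s$ is drawn independently from a law $Q$, the record has the law $P_{S,Q}$ given by
\[
P_{S,Q}f=\int_0^{\tau_B}f(t,1)G_Q(t)\,dF(t)+\int S(x\wedge\tau_B)f(s)\,Q(ds),\qquad G_Q(t)=Q(x\ge t).
\]
These are exactly the historical laws with $S_A=S$ on $[0,\tau_B]$. Given such a law, take for $Q$ the law of $(T'\wedge C_A,1\{T'\le C_A\})$, where $T'$ is distributed as $T_A$ given $T_A>\tau_B$. Conversely, given $Q$, let $T'$ and $C_A$ be independent with hazard measures $Q(dt,1)/Q(x\ge t)$ and $Q(dt,0)/[Q(x\ge t)-Q(\{t\},1)]$.

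For each $Q$, we evaluate the historical estimating equations with the survival curve of the trial:
\[
\hat m_Q=P_{\hat S,Q}\varphi_{\tilde\eta},\qquad \hat\Q=\{Q\colon\sqrt n\,|\hat m_Q|\le c_n\}.
\]
Here $c_n\to\infty$ and $c_n/\sqrt n\to0$. The set $\hat\Q$ contains the scenario laws that reconcile the trial with the report.

Suppose that the first $r\ge0$ components of $\psi_\theta$ vanish on $(\tau_B,\tau_A]$ for all $\theta$. A superscript $\circ$ selects these components. If $\tau_A=\tau_B$, we take $r=q$. For a piecewise exponential fit, they belong to the pieces that end by $\tau_B$. With $y_Q=G_QS_\theta$, define
\begin{equation}\label{eq:info}
b_Q=\int_0^{\tau_B}\psi_\theta^\circ y_Q\,d\Lambda_\theta,\qquad
V_Q=\int_0^{\tau_B}\psi_\theta^\circ\psi_\theta^{\circ T}\Big(\frac{y_Q^2}{y_B}+\pi y_Q\Big)d\Lambda_\theta,\qquad
I(Q)=b_Q^TV_Q^{-1}b_Q .
\end{equation}
For $r=0$, put $I(Q)=0$. As in \cite{DS}, the two summands of $V_Q$ stem from the trial and from the reference curve. Estimates are obtained by inserting $\tilde\theta$, $Y_B/n$ and $n_B/n_A$. We use the weighted one-sample log-rank statistic
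\[
Z_Q=\sqrt n\,\hat b_Q^T\hat V_Q^{-1}\hat m_Q^\circ\big/\hat I(Q)^{1/2},
\]
which is set to zero if it is undefined or if $\hat I(Q)\le n^{-1/4}$. The test $\phi_n^*$ rejects $H_0$ if one of the following holds:
\begin{itemize}
\item[(R1)] $\hat\Q$ is empty;
\item[(R2)] $\sqrt n\sup_{t\le\tau_B}|\hat S(t)-S_{\tilde\theta}(t)|\le c_n$, and $Z_Q\le-z_\alpha$ for all $Q\in\hat\Q$.
\end{itemize}
Rule (R1) detects large differences of any kind, and (R2) detects small benefits. Theorem~\ref{thm:valid} shows that $\phi_n^*$ is valid.

\section{Attainable power}\label{sec:power}
\subsection{Fixed alternatives}
For a regular alternative, consider the convex set
\[
\mathcal M=\{P_{S_B,Q}\varphi_{\eta_0}\colon Q\text{ a scenario law}\}\subset\mathbb R^k .
\]
If the origin lies outside its closure, $\phi_n^*$ is consistent. If the origin lies in its interior and $\varphi_{\eta_0}$ has a non-singular covariance matrix, no valid test is consistent (Theorem~\ref{thm:hull}).

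Now let $\tau_B<\tau_A$ and $S_B=S_A^\omega$ with $0<\omega<1$. For a correct exponential fit with rate $\lambda$, the criterion can be solved. A consistent valid test exists for $\omega<\omega^*$ and does not exist for $\omega>\omega^*$, where
\begin{equation}\label{eq:root}
\omega^*\text{ is the largest root of}\quad\omega=1-\exp(-\omega\lambda\tau_B)
\end{equation}
(Corollary~\ref{cor:exp}). Equivalently, the mean survival time in the trial, restricted to $[0,\tau_B]$, has to exceed the unrestricted mean $1/\lambda$ of the reference curve.

The loss is not peculiar to the exponential family. Suppose that $\varphi_\eta$ is analytic in time, as it is for the usual reports from all families named above except the piecewise one. Suppose also that historical events and censorings have positive densities on some interval after $\tau_B$. Then every valid test has limiting power at most $\alpha$ for all $\omega$ close to one (Theorem~\ref{thm:blind}). The null distribution responsible for this has a hazard within a factor $1+O(1-\omega)$ of the true one. If the true hazard belongs to the family, the corrected test of \cite{DS} rejects under this null distribution with probability tending to one, with or without a sandwich variance. Indeed, its variance estimate stays bounded, while $n^{-1}$ times the observed minus the expected number of events tends to $(\omega-1)\E\Lambda_A(X_B)<0$.

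More parameters shrink the undetectable interval. For a correct polynomial log-hazard with $q$ coefficients and a positive censoring density, the smallest value of $1-\omega$ that can be detected consistently is
\begin{equation}\label{eq:rho}
\varrho^{\,q+o(q)},\qquad\varrho=\frac{\sqrt{\tau_A}-\sqrt{\tau_B}}{\sqrt{\tau_A}+\sqrt{\tau_B}}
\end{equation}
(Theorem~\ref{thm:poly}).

\subsection{Local alternatives}
Suppose that the fit is correct on $[0,\tau_B]$. Thus $P_A=P_{S_0,Q_0}$, where $S_0=S_{\theta_0}$ and $\eta_0=(\theta_0,\gamma_0)$. Let the hazard ratio be $1-\beta/\sqrt n$ with $\beta>0$. The first $r$ coordinates of $P_{S_0,Q}\varphi_{\eta_0}$ vanish for every $Q$. We need one further condition, which Lemma~\ref{lem:loglin} verifies for log-linear families with a positive censoring density.
\begin{itemize}
\item[(A4)] As $Q$ varies, the other $k-r$ coordinates cover a neighbourhood of the origin.
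\end{itemize}
With \eqref{eq:info} evaluated at $\theta_0$, the information provided by the report is
\[
I^*=\inf_{Q\in\Q_0}I(Q),\qquad\Q_0=\{Q\colon P_{S_0,Q}\varphi_{\eta_0}=0\}.
\]
By Theorem~\ref{thm:local}, the best power of a valid test, in the local minimax sense, satisfies
\[
\Phi(\beta\sqrt{I^*}-z_\alpha-\kappa)\ \le\ \text{power}\ \le\ \Phi(\beta\sqrt{I^*}-z_\alpha).
\]
The lower bound is achieved by $\phi_n^*$ and holds when its argument is positive. The constant $\kappa$ depends neither on $\alpha$ nor on $\beta$. Hence, if $I^*>0$, the effect that $\phi_n^*$ needs for a given power above one half is optimal up to a factor that tends to one as $\alpha\to0$ or as the power tends to one.

By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lr}
I(Q)\le\int_0^{\tau_B}\frac{y_Qy_B}{y_Q+\pi y_B}\,d\Lambda_0 .
\end{equation}
For $Q=Q_0$, the right-hand side is the information $I_{\rm LR}$ of the two-sample log-rank test. Under the conditions of Lemma~\ref{lem:loglin}, we have $I^*<I_{\rm LR}$ even if both cohorts are in fact censored in the same way. For a constant true hazard, the loss disappears as a piecewise exponential fit is refined (Corollary~\ref{cor:local}).

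\section{Application example}\label{sec:ex}
We take the exponential setting of the simulations in \cite{DS}. The median survival time is one year, and historical patients are followed for three to five years. If the trial is evaluated at an earlier horizon, \eqref{eq:root} gives the following thresholds.
\begin{center}
\begin{tabular}{l|ccccc}
Horizon $\tau_B$ (years)&$\le1.44$&$1.5$&$2$&$3$&$4$\\\hline
Threshold $\omega^*$&$0$&$0.08$&$0.50$&$0.82$&$0.92$
\end{tabular}
\end{center}
The hazard ratio $0.8$ used in \cite{DS} is thus just detectable at three years. At two years, no valid test is consistent against it, although three quarters of the control patients have had an event by then.

The first column has a simple explanation. The report only fixes the number of events and the total time at risk. It could stem from a cohort in which some patients left at once and all others had their event after $1/\log2\approx1.44$ years. A one-year trial without any event does not contradict this. A Weibull fit with its covariance matrix has different thresholds, but Theorem~\ref{thm:blind} applies to it for every $\tau_B<5$.

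\section{Discussion}\label{sec:disc}
Correcting the variance does not make a comparison with a fitted curve robust. In the settings above, the decisive question is whether the fit separates the period seen by the trial from later follow-up. Censoring the historical data at $\tau_B$ before fitting achieves this, and so does a piecewise fit with a cut point at $\tau_B$. If a Kaplan--Meier curve has been published, reconstruction of the data \cite{Guyot} supplies information that our reports do not contain.

Model selection is easily accommodated. If the family is chosen in any way from $M$ candidates that satisfy our assumptions, a union bound shows that $\phi_n^*$ remains valid with $z_{\alpha/M}$ in (R2). Conversely, the proof of Theorem~\ref{thm:blind} applies to a report that lists finitely many analytic fits.

The results have limits. We have not determined the exact optimal local power at a fixed level, but only up to $\kappa$. The bounds on all tests use the tolerance to reporting errors in the definition of validity. If $\tau_A$ is close to $\tau_B$, the threshold \eqref{eq:root} involves very high late hazards. Bounding these would shorten the undetectable interval, although under the conditions of Theorem~\ref{thm:blind} it would not remove it. Finally, we have not studied the choice of $c_n$, the numerical optimisation over $Q$, or the behaviour in small samples.

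\appendix
\begin{center}\Large Supplementary Material\end{center}
\section{Derivation of the results}
Constants $C$ may depend on $K$, the family and the horizons. We fix $\varepsilon>0$ smaller than a quarter of both $1/K$ and the exponent of $t$ in (A2) on $\Theta_K$, and put
\[
d(S,S')=\sup_{0<t\le\tau_B}t^{-\varepsilon}|S(t)-S'(t)| .
\]
We have $|f(t,1)|\le Ct^{-\varepsilon}\|f\|_\varepsilon$. As (A2) holds for every exponent, products of the functions in (A2) also have finite norms. Their envelopes have bounded moments of every order, uniformly over all laws with $1-S(t)\le Kt^{1/K}$. For measures, $\|\cdot\|$ is the total variation norm.

\begin{lemma}\label{lem:report}
Let $P_n$ be historical laws with $1-S_A(t)\le Kt^{1/K}$ on $[0,\tau_B]$. Let $\eta_n$ lie in a compact set, with $P_n\varphi_{\eta_n}=O(n^{-1/2})$ and with the eigenvalues of $-P_n\nabla^2\ell_{\theta_n}$ at least $1/K$. Put $\Gamma_n=P_n\partial_\eta\varphi_{\eta_n}$. Then
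\[
\sqrt n(\tilde\eta-\eta_n)=-\Gamma_n^{-1}\sqrt n\,\PA\varphi_{\eta_n}+o_P(1)=O_P(1).
\]
Moreover, $P_n\nabla\ell_\theta=0$ has a root within $O(n^{-1/2})$ of $\theta_n$.
\end{lemma}
\begin{proof}
By the moment bounds and Taylor's theorem, uniformly for bounded $u$,
\[
n\PA(\ell_{\theta_n+u/\sqrt n}-\ell_{\theta_n})=u^T\sqrt n\,\PA\nabla\ell_{\theta_n}+\tfrac12u^T(P_n\nabla^2\ell_{\theta_n})u+o_P(1).
\]
The coefficient of the linear term is $O_P(1)$. Concavity thus gives $\hat\theta-\theta_n=O_P(n^{-1/2})$, and the same rate follows for $\hat\gamma$. The matrix $\Gamma_n$ is block triangular with diagonal blocks $P_n\nabla^2\ell_{\theta_n}$ and minus the identity, so its inverse is bounded. Expanding $\PA\varphi_{\hat\eta}=0$ yields the first claim. The second follows by the same argument with $P_n$ in place of $\PA$.
\end{proof}

\begin{lemma}\label{lem:km}
\begin{itemize}
\item[(a)] For all $Q$ and $c\le\tau_B$, both $|\int_0^cf(t,1)\,d(S-S')|$ and $|P_{S,Q}f-P_{S',Q}f|$ are at most $C\|f\|_\varepsilon\,d(S,S')$.
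\item[(b)] Along any sequence in $\mathcal P_K$, we have $d(\hat S,S_B)=O_P(n^{-1/2})$. If $\eta_n$ is as in Lemma~\ref{lem:report}, then
\[
\sup_Q|\hat m_Q-P_{S_B,Q}\varphi_{\eta_n}|=O_P(n^{-1/2}).
\]
\end{itemize}
\end{lemma}
\begin{proof}
The first bound in (a) follows by partial integration. For a point mass $Q$ at $s$, we have $P_{S,Q}f=\int_0^cf(t,1)\,dF+S(c)f(s)$ with $c=x\wedge\tau_B$, and $|f(s)|\le C\|f\|_\varepsilon$. Integration over $Q$ gives the second bound.

For (b), let $M_B=N_B-\int Y_B\,d\Lambda_B$. With probability tending to one, $Y_B(\tau_B)>0$. On this event, Duhamel's equation \cite[Section IV.3]{ABGK} states that
\begin{equation}\label{eq:duhamel}
S_B-\hat S=S_BH,\qquad H(t)=\int_0^t\frac{\hat S(u-)}{S_B(u)}\,\frac{1\{Y_B(u)>0\}}{Y_B(u)}\,dM_B(u).
\end{equation}
Since $\E[1\{Y_B>0\}/Y_B]\le2/(ny_B)$, Doob's inequality gives $\E\sup_{u\le t}H(u)^2\le Ct^{1/K}/n$. Summing over $t=2^{-j}\tau_B$ proves the bound on $d(\hat S,S_B)$. The last claim follows from (a), (A2) and Lemma~\ref{lem:report}.
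\end{proof}

\begin{lemma}\label{lem:couple}
Let probability measures $\mu_n$ and finite measures $\nu_n$ on $\mathbb R^k$ converge weakly to $\mu$ and $\nu$. There are Markov kernels that move each point by at most $\varepsilon_n\to0$ and turn $\mu_n$ into laws $\tilde\mu_n$ with $\limsup\|\tilde\mu_n-\nu_n\|\le\|\mu-\nu\|$.
\end{lemma}
\begin{proof}
Partition $\mathbb R^k$ into congruent cubes whose boundaries are null sets for $\mu$ and $\nu$. Replace a point in a cube $D$ by a draw from $\nu_n$ conditioned on $D$, or leave it unchanged if $\nu_n(D)=0$. By Scheff\'e's lemma,
\[
\|\tilde\mu_n-\nu_n\|=\sum_D|\mu_n(D)-\nu_n(D)|\to\sum_D|\mu(D)-\nu(D)|\le\|\mu-\nu\| .
\]
Now let the side length tend to zero sufficiently slowly.
\end{proof}

\begin{lemma}\label{lem:loglin}
Let $\lambda_\theta=\exp(\theta^T\psi)$, where the components of $\psi$ are left-continuous and linearly independent, and their span contains the constants. Choose coordinates such that $\psi^\circ$ spans all combinations that vanish on $(\tau_B,\tau_A]$. Let $g_\theta=\int_0^x\chi\,d\Lambda_\theta$, where $\chi$ is a basis of the span of the products $\psi_j\psi_l$. Suppose that the model is correct and that $C_A$ has a positive density on $(0,\tau_A)$, possibly with an additional atom at $\tau_A$. Then $\varphi_{\eta_0}$ has a non-singular covariance matrix, and (A4) holds.
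\end{lemma}
\begin{proof}
For $v\in\mathbb R^k$, write
\[
v^T\varphi_{\eta_0}=\delta\psi_v(x)-\int_0^x\psi_v\,d\Lambda_0+\int_0^x\chi_v\,d\Lambda_0-a_v .
\]
If this is almost surely constant, comparing $\delta=1$ with $\delta=0$ gives $\psi_v=0$. Then $\chi_v=0$, and hence $v=0$.

Let $m(s)$ be the mean of $\varphi_{\eta_0}$ in scenario $s$. If (A4) fails, there is a $v\ne0$ with $v^\circ=0$ and $v^Tm\ge0$. As $\int m\,dQ_0=0$, equality holds $Q_0$-almost everywhere. For $c\le\tau_B$, we have $v^Tm(c,0)=\int_0^c\chi_v\,dF_0-a_v$. Thus $a_v=0$, and $\chi_v=0$ up to $\tau_B$. For $x>\tau_B$, we have $v^Tm(x,1)-v^Tm(x,0)=S_0(\tau_B)\psi_v(x)$. So $\psi_v$ vanishes after $\tau_B$, which together with $v^\circ=0$ forces $\psi_v=0$. Finally, $v^Tm(x,0)=S_0(\tau_B)\int_{\tau_B}^x\chi_v\,d\Lambda_0$ shows that $\chi_v=0$ everywhere. This contradicts $v\ne0$.
\end{proof}

\begin{theorem}\label{thm:valid}
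Under (A1)--(A3), the test $\phi_n^*$ is valid.
\end{theorem}
\begin{proof}
Take any sequence of null distributions in $\mathcal P_K$ and any admissible $\tilde\eta$. Denote the common survival function by $S_n$, the historical law by $P_n=P_{S_n,Q_n}$, and the root of $P_n\varphi_\eta=0$ by $\eta_n$. By Lemma~\ref{lem:km}(b), $Q_n\in\hat\Q$ with probability tending to one. So only (R2) matters.

We may pass to subsequences. If $\sup_{t\le\tau_B}|S_n-S_{\theta_n}|$ stays away from zero, the first condition in (R2) fails with probability tending to one. Assume therefore that it tends to zero. The power bounds near $t=0$ then give $d(S_n,S_{\theta_n})\to0$. It remains to bound the probability of $Z_{Q_n}\le-z_\alpha$. We drop the indices $Q_n$ of $G$ and $\theta_n$ of $\psi$.

\underline{\textit{Expansion:}} Lemmas~\ref{lem:report} and~\ref{lem:km} yield
\[
\sqrt n\,\hat m_{Q_n}^\circ=\sqrt n\,(P_{\hat S,Q_n}-P_n)\varphi_{\eta_n}^\circ-\sqrt n\,\PA\varphi_{\eta_n}^\circ+o_P(1).
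\]
The two terms are independent. As $\psi^\circ$ vanishes after $\tau_B$,
\begin{equation}\label{eq:score}
P_{S,Q}\varphi_\eta^\circ=\int_0^{\tau_B}G_Q\psi_\theta^\circ\,(dF-S\,d\Lambda_\theta).
\end{equation}

\underline{\textit{Trial term:}} By \eqref{eq:duhamel}, \eqref{eq:score} and Fubini's theorem, the first term equals $\sqrt n\int_0^{\tau_B}w_n\,dH$, where
\[
w_n(t)=S_n(t)G(t)\psi^\circ(t)-\int_t^{\tau_B}G\psi^\circ\,(dF_n-S_n\,d\Lambda_{\theta_n}).
\]
The last integral tends to zero uniformly in $t$ by Lemma~\ref{lem:km}(a). The predictable variation of this martingale is therefore
\[
\int_0^{\tau_B}\psi^\circ\psi^{\circ T}\frac{G^2}{G_B}\,dF_n+o_P(1).
\]
Since $G^2/G_B$ has uniformly bounded variation, Lemma~\ref{lem:km}(a) allows us to replace $F_n$ by $F_{\theta_n}$. Up to $o(1)$, this is the first summand of $V_{Q_n}$ at $\theta_n$. The moment bounds give the Lindeberg condition. Along subsequences on which the variation converges, the martingale central limit theorem \cite[Theorem II.5.1]{ABGK} applies.

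\underline{\textit{Historical term:}} The second term is centred and satisfies Lyapunov's condition. By Lemma~\ref{lem:km}(a), the covariance matrix of $\varphi^\circ_{\eta_n}$ under $P_n$ differs by $o(1)$ from that under $P_{S_{\theta_n},Q_n}$. The latter equals $\int\psi^\circ\psi^{\circ T}y_{Q_n}\,d\Lambda_{\theta_n}$. After multiplication by $\pi$, this is the second summand of $V_{Q_n}$. In particular, $V_{Q_n}^{-1}$ is bounded.

\underline{\textit{Conclusion:}} We have $\hat V_{Q_n}=V_{Q_n}+o_P(1)$ and $\hat b_{Q_n}=b_{Q_n}+O_P(n^{-1/2})$. If $Z_{Q_n}\ne0$, then $|\hat b_{Q_n}|\ge n^{-1/8}/C$. On this event, the directions of $\hat b_{Q_n}$ and $b_{Q_n}$ agree up to $o_P(1)$. Hence $Z_{Q_n}$ is, up to $o_P(1)$, a deterministic linear combination of the coordinates of $\sqrt n\,\hat m^\circ_{Q_n}$ with limiting law $\mathcal N(0,1)$. The limiting rejection probability is at most $\alpha$.
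\end{proof}

\begin{theorem}\label{thm:hull}
Consider a fixed regular alternative.
\begin{itemize}
\item[(a)] If the origin is not in the closure of $\mathcal M$, then $\phi_n^*$ is consistent.
\item[(b)] If the origin is in the interior of $\mathcal M$ and $\varphi_{\eta_0}$ has a non-singular covariance matrix under $P_A$, then the power of every valid test has a limit superior below one.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:km}(b) and $c_n/\sqrt n\to0$.

For (b), choose finitely many scenarios whose means of $\varphi_{\eta_0}$ affinely span $\mathbb R^k$. Give each a small positive weight. Since the origin is an interior point, the remaining weight can be distributed so that $P^*=P_{S_B,Q}$ satisfies $P^*\varphi_{\eta_0}=0$. The covariance matrix of $\varphi_{\eta_0}$ under $P^*$ is non-singular, as it dominates that of the conditional mean given the scenario. The rest of the proof uses only these two properties of $P^*$.

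By (A3), $P^*$ has the same information matrix as $P_A$. Together with the unchanged law of the trial, it thus forms a regular null distribution. Let $\mu_n$ and $\nu_n$ be the laws of $\sqrt n(\hat\eta-\eta_0)$ under $P^*$ and $P_A$. By Lemma~\ref{lem:report}, they converge to non-singular normal laws $\mu$ and $\nu$. Put $\rho=d\mu/d\nu$ and apply Lemma~\ref{lem:couple} to $\mu_n$ and $(\rho\wedge M)\nu_n$. The kernels define admissible reporting errors.

Suppose that the power tends to one along a subsequence. Along it, the null rejection probability is asymptotically at least
\[
\int(\rho\wedge M)\,d\nu-\|\mu-(\rho\wedge M)\nu\| .
\]
This tends to one as $M\to\infty$, which contradicts validity.
\end{proof}

\begin{corollary}\label{cor:exp}
Let $\tau_B<\tau_A$, and let the report be the exponential fit with its information. Suppose that $S_A(t)=e^{-\lambda t}$, $P_A\delta>0$, $G_B(\tau_B)>0$ and $S_B=S_A^\omega$. Define $\omega^*$ by \eqref{eq:root}. If $0<\omega<\omega^*$, then $\phi_n^*$ is consistent. If $\omega^*<\omega<1$, no valid test is consistent. We have $\omega^*=0$ if and only if $\lambda\tau_B\le1$.
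\end{corollary}
\begin{proof}
With $p=P_A\delta$, we have $\varphi_{\eta_0}=(\delta-\lambda x,\lambda x-p)$. Its covariance matrix is non-singular. We work in the coordinates $(P\delta,P\lambda X)$, in which the origin becomes $(p,p)$. Put
\[
f=1-e^{-\omega\lambda\tau_B},\qquad w=f/\omega+(1-f)\lambda(\tau_A-\tau_B).
\]
The scenarios with $x\le\tau_B$ trace the segment from $(0,0)$ to $(f,f/\omega)$. A scenario $(x,e)$ with $x>\tau_B$ gives the point
\[
\big(f+e(1-f),\ f/\omega+(1-f)\lambda(x-\tau_B)\big).
\]
The closure of $\mathcal M$ is therefore the quadrilateral with vertices $(0,0)$, $(1,f/\omega)$, $(1,w)$ and $(f,w)$. We have $w>f$ and
\[
w>\int_0^{\lambda\tau_A}e^{-u}\,du\ge p,
\]
so $(p,p)$ lies strictly below its upper boundary. The lower boundary has height $pf/\omega$ at $p$. Thus $(p,p)$ lies outside if $f>\omega$ and in the interior if $f<\omega$. As a function of $\omega$, $f$ is strictly concave with slope $\lambda\tau_B$ at zero. Theorem~\ref{thm:hull} completes the proof.
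\end{proof}

\begin{theorem}\label{thm:blind}
Let $\tau_B<\tau_A$, and fix a regular distribution. Suppose that $\varphi_{\eta_0}(x,\delta)$ and $\partial_\eta\varphi_{\eta_0}(x,\delta)$ are real analytic in $x\in(0,\tau_A)$ and continuous at $(\tau_A,0)$, $(\tau_A,1)$ and $(0,0)$. Suppose that, under $P_A$, both events and censorings have densities bounded away from zero on some interval in $(\tau_B,\tau_A)$. Then there is an $\omega_0<1$ such that every valid test satisfies $\limsup\E\phi_n\le\alpha$ whenever $S_B=S_A^\omega$ with $\omega_0<\omega<1$.
\end{theorem}
\begin{proof}
Let $\varphi^+$ list the entries of $\varphi_{\eta_0}$, $\varphi_{\eta_0}\varphi_{\eta_0}^T$ and $\partial_\eta\varphi_{\eta_0}$. Write $P_A=P_{S_A,Q_0}$ and put
\[
\Delta=P_{S_B,Q_0}\varphi^+-P_A\varphi^+ .
\]
By Lemma~\ref{lem:km}(a), $\Delta=O(1-\omega)$. Let $W$ be a compact interval in the interior of the given one. Let $R$ be the uniform law on $W\times\{0,1\}$, and let $\Sigma$ be the covariance matrix of $\varphi^+$ under $R$.

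If $\Sigma v=0$, then $v^T\varphi^+$ is constant on $W\times\{0,1\}$. By analyticity and continuity, it is constant on the whole sample space, and so $v^T\Delta=0$. Hence $\Delta$ lies in the range of $\Sigma$. Choose $v=O(1-\omega)$ with $\Sigma v=-\Delta$ and define
\[
P^*=P_{S_B,Q_0}+v^T(\varphi^+-R\varphi^+)\,R .
\]
The added signed measure has mass zero and a density of order $1-\omega$, and it is supported after $\tau_B$. For $\omega$ near one, $P^*$ is therefore of the form $P_{S_B,Q}$. By construction, $P^*\varphi^+=P_A\varphi^+$.

Thus $P^*$ yields a regular null distribution with the same trial law as the alternative. By Lemma~\ref{lem:report}, $\sqrt n(\hat\eta-\eta_0)$ has the same limit law under $P^*$ and $P_A$. By Lemma~\ref{lem:couple}, admissible reporting errors make the two laws of the report merge in total variation. The power therefore exceeds a null rejection probability by at most $o(1)$.

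Finally, the hazard under $P^*$ is $\omega$ times the true one up to $\tau_B$. Given $X>\tau_B$, only the densities on $W$ have changed, by a factor $1+O(1-\omega)$, and the probability of being at risk is bounded below there. This proves the statement on the hazard in Section~\ref{sec:power}.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $\tau_B<\tau_A$ and $G_B(\tau_B)>0$. Let $\psi=(1,t,\dots,t^{q-1})$, with the report of Lemma~\ref{lem:loglin}. Suppose that the true log-hazard $\log\lambda_0$ is a fixed polynomial and that $C_A$ has a continuous positive density on $[0,\tau_A)$, possibly with an atom at $\tau_A$. Let $\epsilon_q$ be the infimum of $1-\omega$ over all $\omega\in(0,1)$ against which some valid test is consistent. Then $\epsilon_q^{1/q}\to\varrho$, with $\varrho$ from \eqref{eq:rho}.
\end{theorem}
\begin{proof}
\underline{\textit{Lower bound:}} Fix $b\in(\tau_B,\tau_A)$, and let $\varrho_b$ be \eqref{eq:rho} with $b$ in place of $\tau_A$. We keep the law of $X$ and only change $\delta$. Before $\tau_B$, relabel each event as a censoring with probability $1-\omega$. This turns the hazard into $\omega\lambda_0$. On $[\tau_B,b]$, add the function
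\[
u(x)=(1-\omega)\sum_{j<q}p_j(x)\int_0^{\tau_B}p_jy_A\,d\Lambda_0
\]
to the density of events and subtract it from that of censorings. Here the $p_j$ are the orthonormal Legendre polynomials of $[\tau_B,b]$.

They satisfy $|p_j|\le C\sqrt{j+1}$ on $[\tau_B,b]$ and, by Laplace's integral, $|p_j|\le C\sqrt{j+1}\,\varrho_b^{-j}$ on $[0,\tau_B]$. Hence $|u|\le C(1-\omega)q^2\varrho_b^{-q}$. If $1-\omega$ is at most a small multiple of $q^{-2}\varrho_b^q$, we obtain a probability law $P^*$ that is equivalent to $P_A$. It is of the form $P_{S_B,Q}$.

The function $\varphi_{\eta_0}$ depends on $\delta$ only through $\delta\psi(x)$, and $u$ restores the mean of this term. So $P^*\varphi_{\eta_0}=0$. Both covariance matrices are non-singular by Lemma~\ref{lem:loglin}. The proof of Theorem~\ref{thm:hull}(b) now excludes consistency. Letting $b\uparrow\tau_A$ gives $\liminf\epsilon_q^{1/q}\ge\varrho$.

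\underline{\textit{Upper bound:}} Let $h$ be the square of the Chebyshev polynomial of degree $\lfloor(q-1)/2\rfloor$ for $[\tau_B,\tau_A]$. Then $h\ge0$ everywhere, and $h\le1$ on this interval. Put $a_q=\int_0^{\tau_A}hy_A\,d\Lambda_0$. The growth of $h$ near zero gives $\liminf a_q^{1/q}\ge1/\varrho$. The function
\[
\delta h(x)-\omega\int_0^xh\,d\Lambda_0-(1-\omega)a_q
\]
is a linear combination of the entries of $\varphi_{\eta_0}$. Under any $P_{S_B,Q}$, the contribution of $[0,\tau_B]$ to its first two terms has mean zero, and the later contribution is at most one. Its mean is therefore at most $1-(1-\omega)a_q$. For $1-\omega>1/a_q$, this separates $\mathcal M$ from the origin, and Theorem~\ref{thm:hull}(a) applies.
\end{proof}

\begin{theorem}\label{thm:local}
Suppose that $P_A=P_{S_0,Q_0}$ is regular with $S_0=S_{\theta_0}$ and limiting report $(\theta_0,\gamma_0)$, that $G_B(\tau_B)>0$, and that (A4) holds. Let the trial have hazard $(1-\beta/\sqrt n)\lambda_0$. Let $\Pi_n(\phi,R)$ be the infimum of the power of $\phi_n$ over the historical laws $P_{S_0,Q}$ with $\|Q-Q_0\|\le R/\sqrt n$.
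\begin{itemize}
\item[(a)] Every valid test satisfies $\lim_{R\to\infty}\limsup_n\Pi_n(\phi,R)\le\Phi(\beta\sqrt{I^*}-z_\alpha)$.
\item[(b)] If $I^*>0$, then for every $R$,
\[
\liminf_n\Pi_n(\phi^*,R)\ge\Pr\Big(\sup_{Q\in\Q_0}\xi_Q<\beta\sqrt{I^*}-z_\alpha\Big).
\]
Here $\xi$ is the bounded centred Gaussian process with unit variances in \eqref{eq:xi}. If $\kappa$ is the median of its supremum and $\beta\sqrt{I^*}>z_\alpha+\kappa$, the right-hand side is at least $\Phi(\beta\sqrt{I^*}-z_\alpha-\kappa)$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $\varphi=\varphi_{\eta_0}$, $\psi=\psi_{\theta_0}$ and $\Gamma_Q=P_{S_0,Q}\partial_\eta\varphi_{\eta_0}$. Under $P_{S_0,Q}$, the vector $\varphi^\circ$ is a martingale integral. Its covariance matrix is $\int\psi^\circ\psi^{\circ T}y_Q\,d\Lambda_0$, and the mean of its derivative in $\theta$ is $-\int\psi^\circ\psi^Ty_Q\,d\Lambda_0$. By (A3), neither depends on $Q\in\Q_0$. We denote the covariance matrix by $J^\circ$ and the common first $r$ rows of $\Gamma_Q$ by $\Gamma^\circ$.

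By (A4), for each $j>r$ there are scenario laws under which the mean of $\varphi$ is a positive or a negative multiple of the $j$th unit vector. Mixing them into a given law shows two things.
\begin{itemize}
\item[(i)] Every $Q$ lies within $C|P_{S_0,Q}\varphi|$ of $\Q_0$.
\item[(ii)] For $Q\in\Q_0$, $a\in\mathbb R^{k-r}$ and large $n$, there is a law $Q^{n,a}$ within $C|a|/\sqrt n$ of $Q$ with $P_{S_0,Q^{n,a}}\varphi=(0,a)/\sqrt n$.
\end{itemize}

\underline{\textit{Part (a), the two distributions:}} Fix $Q\in\Q_0$ and a bounded function $h$. As $I$ is continuous under mixing with $Q_0$, we may assume that the score has a non-singular covariance matrix under $P_{S_0,Q}$. Let $S_n$ have hazard $(1+h/\sqrt n)\lambda_0$. We compare the null distribution with survival function $S_n$ in both groups and scenario law $Q^{n,a}$ with the alternative whose scenario law is $Q_0^{n,a'}$. For bounded $a$ and large $n$, these null distributions lie in one class $\mathcal P_K$ by Lemma~\ref{lem:report}.

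By the same lemma, $Y_n=\sqrt n(\hat\eta-\eta_0)$ is asymptotically normal in both cases. The parameters $a$ and $a'$ shift the limits by $-\Gamma_Q^{-1}(0,a)$ and $-\Gamma_{Q_0}^{-1}(0,a')$. Each of these shifts ranges over the whole kernel of $\Gamma^\circ$. By \eqref{eq:score}, the limit $U$ of $U_n=-\Gamma^\circ Y_n$ has the law $\mathcal N(0,\pi J^\circ)$ under the alternative and the law $\mathcal N(u,\pi J^\circ)$ under the null distribution, where
\[
u=\int_0^{\tau_B}\psi^\circ h\,y_Q\,d\Lambda_0 .
\]
Let $\rho(U)$ be the density of the second law with respect to the first.

Now draw $a$ and $a'$ at random, so that in both cases the shift is uniform on the ball of radius $R$ in the kernel of $\Gamma^\circ$. The alternatives then lie within $CR/\sqrt n$ of $Q_0$. Let $\mu^R$ and $\nu^R$ be the limit laws of $Y_n$ under the null and the alternative mixture. A fixed translation changes the uniform law on the ball by $o(1)$ in total variation as $R\to\infty$. Hence, under both laws, the component in the kernel becomes uniform and independent of $U$. It follows that $\|\mu^R-\rho(U)\nu^R\|\to0$.

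\underline{\textit{Part (a), the bound:}} Let $L_n$ be the product of $\rho(U_n)\wedge M$ and the likelihood ratio of the trial data, null against alternative. Apply Lemma~\ref{lem:couple} to the null law of $Y_n$ and to its alternative law weighted by $\rho\wedge M$. Validity gives $\limsup_n\E[\phi_nL_n]\le\alpha+o(1)$ under the alternative mixture. Here $o(1)$ refers to $R\to\infty$ followed by $M\to\infty$.

The trial model is locally asymptotically normal and independent of the report. So, in the same order of limits, $L_n$ converges in law to $L$, where $\log L\sim\mathcal N(-\sigma^2/2,\sigma^2)$ and
\[
\sigma^2=\int_0^{\tau_B}(h+\beta)^2y_B\,d\Lambda_0+u^T(\pi J^\circ)^{-1}u .
\]
For every $t>0$, we have $\phi_n\le t\phi_nL_n+(1-tL_n)_+$. The limiting average power is therefore at most
\[
\inf_{t>0}\{t\alpha+\E(1-tL)_+\}=\Phi(\sigma-z_\alpha).
\]
The choice $h=-\beta+\beta(y_Q/y_B)\psi^{\circ T}V_Q^{-1}b_Q$ gives $u=-\beta\pi J^\circ V_Q^{-1}b_Q$ and $\sigma^2=\beta^2I(Q)$. It can be approximated in $L^2(\Lambda_0)$ by bounded functions. Taking the infimum over $Q$ proves (a).

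\underline{\textit{Part (b):}} Take any sequence of the alternatives in question. Lemma~\ref{lem:report} gives $\tilde\eta-\eta_0=O_P(n^{-1/2})$ and $U_n\to U\sim\mathcal N(0,\pi J^\circ)$ in law. The first condition in (R2) thus holds with probability tending to one. By \eqref{eq:score},
\[
\sqrt n\,\hat m_Q^\circ=\int D_n(x\wedge\tau_B)\,Q(ds),\qquad
D_n(c)=\sqrt n\int_0^c\psi^\circ_{\tilde\theta}\,(d\hat F-\hat S\,d\Lambda_{\tilde\theta}).
\]
We expand in $\tilde\theta$, using Lemma~\ref{lem:km}. Uniformly in $c$,
\[
D_n(c)=\sqrt n\int_0^c\psi^\circ\frac{\hat S(t-)}{Y_B}\,dM_B-\beta\int_0^c\psi^\circ\,dF_0-\int_0^c\psi^\circ\psi^T\,dF_0\;\sqrt n(\tilde\theta-\theta_0)+o_P(1).
\]
By the martingale central limit theorem, the first term converges to a continuous Gaussian martingale $B$ with covariance function $\int_0^c\psi^\circ\psi^{\circ T}G_B^{-1}\,dF_0$. It is independent of $U$. In particular, $\sup_c|D_n(c)|=O_P(1)$.

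By Lemma~\ref{lem:km}(b) and (i), all members of $\hat\Q$ lie within $o_P(1)$ of $\Q_0$. Near $\Q_0$, the matrices $V_Q^{-1}$ are bounded and $I(Q)$ is bounded away from zero. Consequently,
\[
\sup_{Q\in\hat\Q}Z_Q\le\sup_{Q\in\Q_0}Z_Q+o_P(1).
\]
For $Q\in\Q_0$, the third term of $D_n$ integrates to $-U_n+o_P(1)$. Hence $\sup_{\Q_0}Z_Q$ converges in law to $\sup_{\Q_0}\{\xi_Q-\beta I(Q)^{1/2}\}$, where
\begin{equation}\label{eq:xi}
\xi_Q=I(Q)^{-1/2}\,b_Q^TV_Q^{-1}\Big(\int B(x\wedge\tau_B)\,Q(ds)-U\Big).
\end{equation}
The bracket has covariance matrix $V_Q$, so $\xi_Q$ has unit variance. The portmanteau theorem gives the first claim. The second is Borell's inequality \cite{Borell}: a bounded centred Gaussian process with unit variances satisfies $\Pr(\sup\xi\le\kappa+t)\ge\Phi(t)$ for $t\ge0$.
\end{proof}

\begin{corollary}\label{cor:local}
Assume the conditions of Lemma~\ref{lem:loglin} and $G_B(\tau_B)>0$.
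\begin{itemize}
\item[(a)] $I^*>0$ if and only if $r\ge1$ and $\int\psi^\circ y_A\,d\Lambda_0\ne0$.
\item[(b)] If $\tau_A=\tau_B$ and $G_A=G_B$, then $I^*<I_{\rm LR}$.
\item[(c)] Let $\lambda_0$ be constant, and fit a piecewise exponential model with a cut point at $\tau_B$. As the maximal length $\Delta$ of the pieces tends to zero, $I^*\to I_{\rm LR}$, and the lower bound on the power in Theorem~\ref{thm:local}(b) tends to $\Phi(\beta\sqrt{I_{\rm LR}}-z_\alpha)$.
\end{itemize}
\end{corollary}
\begin{proof}
The span of $\psi$ contains the constants, so $b_Q$ is determined by the information matrix. It is therefore the same for all $Q\in\Q_0$. As $V_Q$ is bounded, (a) follows.

In (b), Carath\'eodory's theorem provides a finitely supported $Q\in\Q_0$. Then $G_Q/G_A$ is not constant, but it has mean one under the normalised measure $G_A\,dF_0$. The function $x/(x+\pi)$ is strictly concave. Jensen's inequality shows that the right-hand side of \eqref{eq:lr} is smaller for $Q$ than for $Q_0$.

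For (c), let $A_1,\dots,A_r$ be the pieces up to $\tau_B$. The numbers $b_j=\int_{A_j}G_Q\,dF_0$ are the same for all $Q\in\Q_0$. Put $\bar G_j=b_j/F_0(A_j)$, $\bar G_0=1$ and $\bar G_{r+1}=0$. By monotonicity, every $G_Q$ takes values in $[\bar G_{j+1},\bar G_{j-1}]$ on $A_j$. The lengths $l_j$ of these intervals add up to at most two. The entries of $V_Q^{-1}b_Q$ are
\[
v_j(Q)=\Big(\pi+b_j^{-1}\int_{A_j}G_Q^2G_B^{-1}\,dF_0\Big)^{-1},
\]
and they vary by at most $Cl_j$ over $\Q_0$. Thus $I(Q)=\sum_jb_jv_j(Q)$ varies by $O(\Delta)$. By dominated convergence, $I(Q_0)\to I_{\rm LR}$.

The $j$th entry of the bracket in \eqref{eq:xi} is $\int_{A_j}G_Q\,dB_j-U_j$. By partial integration, $I(Q)^{1/2}\xi_Q$ varies over $\Q_0$ by at most
\[
C\sum_jl_j\big(|U_j|+\sup_t|B_j(t)|\big).
\]
This has expectation $O(\sqrt\Delta)$. Hence $\sup_{\Q_0}|\xi_Q-\xi_{Q_0}|\to0$ in probability, which proves (c).
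\end{proof}

\end{document}
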